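\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Perp}{\perp\!\!\!\perp}

\title{\bf Deep Transfer Learning: The Effective Dimension of an Independent Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
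\maketitle

\begin{abstract}
In the transfer learning framework of Jiao, Lin, Luo and Yang, the downstream regression function is a linear function of an $r$-dimensional representation plus a residual that is independent of the representation. We determine which convergence rates this independence can produce by itself. Let the residual be $\beta$-H\"older on $[0,1]^d$, with $\beta\ge1$ and $r<d/2$. Call $d^*$ the effective dimension if the minimax risk from $m$ observations has order $m^{-2\beta/(2\beta+d^*)}$. For every ReLU network, and every nondegenerate representation of smoothness $\alpha\ge\beta+1$, transfer is all or nothing: $d^*=0$ or $d^*=d$. The threshold $\beta+1$ is sharp. Below it, the positive effective dimensions fill the real interval $[r+1,d]$ if $\alpha\ge\beta\ge d-r$, and the interval $[1,d]$ otherwise. For integer $d^*>r$, we also construct representations whose gain survives when they are estimated and independence holds only up to a polynomially small distance covariance.
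\end{abstract}

\section{Introduction}

Transfer learning uses a large upstream sample to reduce the amount of data needed for a related downstream task. Typically a representation $\h:[0,1]^d\to\mR^r$ is learned upstream and then frozen. When the downstream regression function is a simple function of $\h$, the savings are well understood \citep{tripuraneni,du}.

When $\h$ is not sufficient, a residual must be learned from the $m$ downstream observations. Nonparametric theory usually assumes that this residual is small or has low complexity \citep{caipu,ren,zhou}. \citet{jiao} proposed a different restriction. Their regression function is $\F\h+Q$, where $\h(\X)$ is uniform on $[0,1]^r$ and the residual $Q(\X)$ is \emph{independent} of $\h(\X)$. Independence is enforced by a distance covariance penalty. \citet{ge} enlarge a source representation by an independent component in a similar way.

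To obtain a rate, \citet{jiao} also write $Q(x)=q(\A x)$ for a matrix $\A$ with $d^*$ rows, and they interpret $d^*$ as a measure of how restrictive the independence is. Their bound has the downstream term $m^{-\beta/(2(d^*+1+2\beta))}$. It places ``partial transfer'' between ``complete transfer'' and ``no transfer''. However, the value of $d^*$ is assumed there, and is not derived from independence.

Independence constraints also appear in fair regression \citep{chzhen}, in the theory of ancillary statistics \citep{basu}, and in nonlinear independent component analysis \citep{hyvarinen}. We know of no work that determines the statistical size of the class of H\"older functions independent of a given map. This leaves three questions.
\begin{itemize}
\item[(i)] Can independence alone produce partial transfer?
\item[(ii)] Which values of $d^*$ can it produce, and what property of $\h$ decides this?
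\item[(iii)] Can a gain survive when $\h$ is estimated and independence is only approximate?
\end{itemize}

We answer them as follows. First, partial transfer is impossible if $\h$ is a ReLU network, or is nondegenerate and has one more derivative than $Q$. In these cases a single nonconstant independent residual makes the problem as hard as unconstrained regression in $d$ variables. Second, with any smaller margin of smoothness a continuum of rates appears, and we identify it exactly. In the setting of \citet{jiao}, where $\h$ and $Q$ have the same smoothness $\beta$, the least positive effective dimension jumps from $1$ to $r+1$ at $\beta=d-r$. Third, there are representations for which the distance covariance bounds the distance from $Q$ to a lower-dimensional model. This gives a rate with one downstream term and one upstream term.

The threshold has a simple source. The conditional law of $\X$ given $\h(\X)$ involves the Jacobian of $\h$, so it is one derivative rougher than $\h$. If it is still as smooth as $Q$, then $Q$ can be rearranged locally inside the level sets of $\h$. If it is rougher, $Q$ cannot cancel its oscillations, and each frequency can impose a separate linear equation on $Q$.

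Section~\ref{sec:prelim} gives the setup, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:} Let $\cX=[0,1]^d$ and $D=d-r$, and let $\cU_r$ be the uniform law on $[0,1]^r$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathbb P_\X)$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\h$, on the covariate and noise laws, and on the fixed parameters. They never depend on $m$. In every dimension, $b$ denotes a smooth radial function that equals $1$ for $|v|\le1/4$, vanishes for $|v|\ge1/2$, and has negative radial derivative in between.

\subsection{Transfer learning with an independent residual}

\subsubsection{Setup}

The downstream data are $m$ independent copies of $(\X,Y)$, where $\X\in\cX$ and
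\begin{equation}\label{model}
Y=\F\h(\X)+Q(\X)+\varepsilon,\qquad Q(\X)\Perp\h(\X).
\end{equation}
This is the regression model of \citet{jiao} without the index structure $Q(x)=q(\A x)$. With $\cH^\beta$ the H\"older space of Section~\ref{sec:class}, the set of independent residuals is
\[
\cI(\h)=\{Q\in\cH^\beta(\cX):Q(\X)\Perp\h(\X)\}.
\]
It contains the constants and is closed under scalar multiplication. In general it is not convex.

\subsubsection{Risk for the downstream task}

Fix $B>0$ and define
\[
\fR_m(\h)=\inf_{\hat f}\ \sup\big\{\mE\|\hat f-\F\h-Q\|^2:\ |\F|\le B,\ Q\in\cI(\h),\ \|Q\|_{\cH^\beta}\le B\big\}.
\]
The estimator $\hat f$ may use $\h$ and $\mathbb P_\X$. Thus lower bounds on $\fR_m(\h)$ hold however large the upstream sample is. We say that $\h$ has \emph{effective dimension} $d^*\ge0$ if
\[
\fR_m(\h)\asymp m^{-\frac{2\beta}{2\beta+d^*}}\qquad(m\to\infty).
\]
The value $d^*=0$ is the parametric rate of complete transfer. The value $d^*=d$ is the rate without any constraint \citep{stone}. Partial transfer means $0<d^*<d$.

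\subsection{Function class and measure}\label{sec:class}

\textbf{H\"older class.} For $\gamma>0$, let $s$ be the largest integer below $\gamma$. The space $\cH^\gamma$ consists of the functions with bounded derivatives up to order $s$ whose derivatives of order $s$ are $(\gamma-s)$-H\"older. In particular, $\cH^1$ is the Lipschitz class. We use the following standard facts, each with its usual norm bound.
\begin{itemize}
\item For $\gamma\ge1$, the class is locally closed under products, compositions, and inversion of bi-Lipschitz maps. Functions in $\cH^\gamma(\cX)$ extend to $\cH^\gamma(\mR^d)$.
\item A sum of disjointly supported functions of norm at most $M$ has norm at most $2M$.
\item Piecewise polynomials on a grid of mesh $\ell$ approximate a ball of $\cH^\gamma$ with uniform error $O(\ell^\gamma)$.
\item If $f\in\cH^\gamma(\mR)$ is supported in $[0,1]$, its Fourier transform satisfies $|\hat f(\lambda)|\le C\|f\|_{\cH^\gamma}|\lambda|^{-\gamma}$.
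\end{itemize}

\textbf{Distance covariance.} Let $U\in\mR^r$ and $W\in\mR$ be bounded, and let $\psi$ denote characteristic functions. The squared distance covariance of \citet{szekely} is
\begin{align}
\cV[U,W]&=C_r\int\frac{|\psi_{U,W}(t,s)-\psi_U(t)\psi_W(s)|^2}{|t|^{r+1}|s|^2}\,dt\,ds\label{dcov1}\\
&=\mE|U-U'||W-W'|+\mE|U-U'|\,\mE|W-W'|-2\mE|U-U'||W-W''|,\label{dcov2}
\end{align}
where primes denote independent copies of the pair. It vanishes exactly when $U\Perp W$. By \eqref{dcov2}, it is Lipschitz in $L^2$ on uniformly bounded pairs.

\section{Main results}\label{sec:main}

The following assumption is in force throughout.

\begin{assumption}\label{ass:basic} (Dimensions and noise.)
\begin{itemize}
\item[(A1)] $\beta\ge1$, $1\le r<d/2$, and $\h$ is bounded and measurable.
\item[(A2)] The noise is independent of $\X$ and has mean zero and finite variance. It has a fixed density whose square root lies in the Sobolev space $H^1(\mR)$.
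\end{itemize}
\end{assumption}

Condition (A1) gives $D\ge r+1\ge2$. Condition (A2) allows Gaussian noise, and also bounded noise such as that with density $\cos^2(\pi s/2)$ on $[-1,1]$.

\subsection{Result for smooth and network representations}\label{sec:smooth}

\begin{assumption}\label{ass:smooth} (Piecewise smoothness.)
\begin{itemize}
\item[(A3)] $\X$ has a density. On an open subset of $\cX$ of full Lebesgue measure, this density is positive and locally in $\cH^\beta$, the map $\h$ is locally in $\cH^{\beta+1}$, and $\nabla\h$ has locally constant rank.
\end{itemize}
\end{assumption}

\begin{remark}
The conditions on $\h$ hold for every ReLU network, since it is affine on each of finitely many polyhedra. They also hold for every real analytic network. The law of $\h(\X)$ need not be uniform.
\end{remark}

\begin{theorem}[All or nothing]\label{thm:dichotomy}
Under Assumption~\ref{ass:smooth},
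\[
\fR_m(\h)\asymp
\begin{cases}
m^{-1},&\text{if $\cI(\h)$ contains only constants},\\
m^{-\frac{2\beta}{2\beta+d}},&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{remark}
Both cases occur for uniform $\X$. The projection $\h(x)=(x_1,\dots,x_r)$ is in the second case, so independence does not even remove the $r$ variables that $\h$ describes. A continuous $\h$ is in the first case if one of its coordinates has a unique maximizer. Indeed, conditioning that coordinate to be near its maximum concentrates $\X$ at one point without changing the law of $Q(\X)$.
\end{remark}

\subsection{Results for H\"older representations}\label{sec:holder}

\begin{assumption}\label{ass:regular} (Regular representations of order $\alpha>1$.)
\begin{itemize}
\item[(A4)] $\X$ is uniform on $\cX$, and $\h(\X)\sim\cU_r$.
\item[(A5)] $\h\in\cH^\alpha(\cX)$, and $\nabla\h$ has rank $r$ at every point of $\cX$.
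\end{itemize}
\end{assumption}

\begin{theorem}[Limits on the gain]\label{thm:lower}
Suppose that Assumption~\ref{ass:regular} holds and that $\cI(\h)$ contains a nonconstant function. Then $\fR_m(\h)\gtrsim m^{-\frac{2\beta}{2\beta+1}}$. If $\alpha\ge\beta\ge d-r$, then $\fR_m(\h)\gtrsim m^{-\frac{2\beta}{2\beta+r+1}}$.
\end{theorem}

Our main result says that Theorems~\ref{thm:dichotomy} and~\ref{thm:lower} are the only restrictions.

\begin{theorem}[All effective dimensions]\label{thm:spectrum}
The set of positive effective dimensions of regular representations of order $\alpha$ is given by the following table.
\begin{center}
\begin{tabular}{lc}
\toprule
Smoothness & Positive effective dimensions\\
\midrule
$\alpha\ge\beta+1$ & $\{d\}$\\
$\beta\le\alpha<\beta+1$ and $\beta\ge d-r$ & $[r+1,d]$\\
$\beta\le\alpha<\beta+1$ and $\beta<d-r$ & $[1,d]$\\
$\alpha<\beta$ & $[1,d]$\\
\bottomrule
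\end{tabular}
\end{center}
If $\alpha<\beta+1$, the value $0$ occurs as well. Each of these values is attained by representations arbitrarily close in $\cH^\alpha$ to the projection $(x_1,\dots,x_r)$.
\end{theorem}

\begin{remark}
The intervals consist of real numbers, and the rates have no logarithmic factors. For Lipschitz residuals, independence from a single continuously differentiable feature can lower the dimension from $d$ to any number in $[1,d]$. If that feature is nondegenerate and has a Lipschitz gradient, no intermediate value is possible.

The smoothness of the density in (A3) is also sharp. For every $0<\gamma<\beta$ and $d^*\in[r+1,d]$, the proof gives a positive density in $\cH^\gamma$ under which the projection itself has effective dimension $d^*$.
\end{remark}

\begin{remark}
The index model is a separate assumption from independence. If $\h$ is regular of order $\alpha\ge\beta$, then $\cI(\h)$ never equals the set of $\cH^\beta$ functions of $\A x$ for some $\A\ne0$. Equality would give $\A\X\Perp\h(\X)$. Lemma~\ref{lem:fold}, applied to a nonzero coordinate of $\A x$, would then produce an independent residual that varies with $\h$ for fixed $\A x$.
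\end{remark}

\subsection{Results for a learned representation}\label{sec:learned}

Suppose that upstream training returns $\hat\h$ with error at most $\delta$, and that independence is required only up to tolerance $\delta$. Let $\fR_m(\hat\h,\delta)$ be the minimax risk over all functions $\F\h'+Q$ with $\h':\cX\to[0,1]^r$ and
\[
\|\h'-\hat\h\|\le\delta,\qquad \cV[\h'(\X),Q(\X)]\le\delta,\qquad |\F|\le B,\qquad\|Q\|_{\cH^\beta}\le B.
\]
This problem is defined without reference to the true representation.

\begin{theorem}[Stability of the gain]\label{thm:learned}
\leavevmode
\begin{itemize}
\item[(i)] Let $\h$ take values in $[0,1]^r$, and let $\|\hat\h_n-\h\|\le\delta_n\to0$. Then, for every $m$,
\[
\fR_m(\h)\le\fR_m(\hat\h_n,\delta_n)\longrightarrow\fR_m(\h)\qquad(n\to\infty).
\]
\item[(ii)] Let $1<\alpha<\beta+1$, and let $d^*$ be an integer with $r<d^*<d$. There are a regular representation $\h$ of order $\alpha$ with effective dimension $d^*$, and constants $C,\kappa>0$, such that
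\[
\fR_m(\hat\h,\delta)\le C\Big(m^{-\frac{2\beta}{2\beta+d^*}}+\delta^\kappa\Big)\qquad\text{whenever }\|\hat\h-\h\|\le\delta\le1.
\]
\end{itemize}
\end{theorem}

\begin{remark}
In (ii), suppose that the upstream error decays as a power of the upstream sample size $n$. Then a sample size $n$ polynomial in $m$ gives the full gain. The estimate $\hat\h$ may be a ReLU network. This is consistent with Theorem~\ref{thm:dichotomy}, because the residual is not required to be exactly independent of $\hat\h$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have found all effective dimensions that independence from a regular representation can produce. Partial transfer is possible exactly when the representation is allowed less than one derivative more than the residual. For smoother representations, an intermediate rate must come from additional structure, such as the index model of \citet{jiao}.

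Our upper bounds use the covariate law. The representations that attain intermediate rates are constructed for that purpose, and we do not claim that training produces them. We have not treated $\beta<1$ or $r\ge d/2$, and we have not optimized the exponent $\kappa$.

\appendix
\begin{center}{\large\bf Supplementary Material}\end{center}

Section~\ref{app:risk} proves two general risk bounds. Sections~\ref{app:smooth}--\ref{app:learned} prove the theorems in order. Section~\ref{app:cited} states the two cited theorems that we use.

\section{Proof of two risk bounds}\label{app:risk}

\begin{lemma}\label{lem:upper}
Let $V\subset L^2(\mathbb P_\X)$ have dimension $N$, and let $V'$ be spanned by $V$ and the coordinates of $\h$. Uniformly over regression functions $f$ bounded by a fixed constant, some estimator has risk at most $\operatorname{dist}(f,V')^2+C(N+r)/m$.
\end{lemma}

\begin{proof}
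Take an orthonormal basis $(e_j)$ of $V'$, and estimate $\langle f,e_j\rangle$ by $m^{-1}\sum_iY_ie_j(\X_i)$. These estimates are unbiased. Each has variance at most $C/m$, since $\mE[Y^2\mid\X]\le C$.
\end{proof}

For a given $m$, call $Q_\omega=Q_{\mathbf 0}+\sum_{i=1}^N\omega_i\phi_i$, $\omega\in\{0,1\}^N$, a \emph{testing family of size $N$} if the $\phi_i$ have disjoint supports and
\[
\max_\omega\|Q_\omega\|_{\cH^\beta}\lesssim1,\qquad\min_i\|\phi_i\|^2\gtrsim1/m,\qquad\sum_i\|\phi_i\|^2\lesssim N/m.
\]

\begin{lemma}\label{lem:lower}
If $\cI(\h)$ contains a testing family of size $N$, then $\fR_m(\h)\gtrsim N/m$.
\end{lemma}

\begin{proof}
By (A2), the squared Hellinger distance between the sample laws for regression functions $f,f'$ satisfies
\begin{equation}\label{hellinger}
H^2(P_f^m,P_{f'}^m)\le Cm\|f-f'\|^2.
\end{equation}
At least half of the indices have $\|\phi_i\|^2\le C/m$. Set $\omega_i=0$ for the others, take $\F=0$, and multiply the family by a small constant. It then lies in the ball of radius $B$, and neighboring members have $H^2\le1$.

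Given an estimator $\hat f$, let $Q_{\hat\omega}$ be a nearest member. Then $\|\hat f-Q_\omega\|^2\ge\frac14\|Q_{\hat\omega}-Q_\omega\|^2\gtrsim m^{-1}\sum_i|\hat\omega_i-\omega_i|$. Apply Theorem~\ref{thm:assouad}.
\end{proof}

\section{Proofs of Section~\ref{sec:smooth}}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The upper bounds follow from Lemma~\ref{lem:upper}, with $V$ the constants or a space of piecewise polynomials. The lower bound $1/m$ follows from Lemma~\ref{lem:lower} with $N=1$ and $\phi_1=m^{-1/2}$. It remains to prove the lower bound when some $Q^\circ\in\cI(\h)$ is nonconstant.

\emph{Step 1: charts.} Take a point of the open set in (A3), and let $k\le r$ be the rank of $\nabla\h$ near it. Choose $k$ coordinates of $\h$ with independent gradients, and call them $u$. Complete them by $d-k\ge2$ coordinates $z$ of $x$ to a local diffeomorphism of class $\cH^{\beta+1}$. Since the rank is constant, $\h$ locally depends only on $u$.

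In these coordinates the density of $\X$ is positive and in $\cH^\beta$. As in \citet{rosenblatt}, replace the last coordinate by the integral of the density with respect to that coordinate. After shrinking, we obtain a chart onto an open box. The chart and its inverse are in $\cH^\beta$, the law of $\X$ becomes Lebesgue measure, and $\h$ still depends only on $u$. Countably many such charts cover almost all of $\cX$.

\emph{Step 2: $Q^\circ$ varies along a level set of $\h$.} Suppose that $Q^\circ$ depends only on $u$ in each chart. Then there are Borel functions $f_1,f_2,\dots$ with $Q^\circ(\X)\in\{f_j(\h(\X)):j\ge1\}$ almost surely. By independence and Fubini's theorem, the law of $Q^\circ(\X)$ is carried by a countable set. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $Q^\circ$ is constant, a contradiction.

So in some chart, after relabeling, $|\partial_{z_1}Q^\circ|\ge c$ on a compact set $E$ of positive measure. We now work in this chart. If $\beta=1$, Egorov's theorem lets us assume that the first-order expansion of $Q^\circ$ holds uniformly at the points of $E$.

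\emph{Step 3: local rotations.} We use the measure-preserving rotations that \citet{hyvarinen} used to show nonuniqueness of independent components. Let $T_\tau v$ be obtained from $v\in\mR^d$ by rotating its $(z_1,z_2)$ components through the angle $\tau b(v)$. This map preserves volume and $u$. Also $T_\tau v=v+\tau b(v)Sv+O(\tau^2)$, where $S$ generates the rotation.

Put $t=m^{-1/(2\beta+d)}$ and $\tau=\tau_0t^{\beta-1}$, with $\tau_0$ a small constant. A grid of side $2t$ has $N\asymp t^{-d}$ cubes that meet $E$. Let $p_i$ be their centers. Define $T_\omega(p_i+tv)=p_i+tT_\tau v$ on the cubes with $\omega_i=1$, and let $T_\omega$ be the identity elsewhere. Then $\|T_\omega-\mathrm{id}\|_{\cH^\beta}\lesssim\tau t^{1-\beta}\lesssim1$.

The map $T_\omega$ preserves $\mathbb P_\X$ and $\h$. Therefore $Q_\omega=Q^\circ\circ T_\omega$ lies in $\cI(\h)$ and has bounded norm. It has the form $Q^\circ+\sum_i\omega_i\phi_i$, with $\phi_i$ supported inside the $i$th cube. Let $a_i$ be the gradient of $Q^\circ$ at a point of $E$ in that cube. Uniformly in $i$ and $v\in[-1,1]^d$,
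\[
\phi_i(p_i+tv)=\tau_0t^\beta\big\{b(v)\,a_i\cdot Sv+O(\tau_0)+o(1)\big\}\qquad(t\to0).
\]
For $\beta>1$ this follows from continuity of the gradient, and for $\beta=1$ from the uniform expansion on $E$. The $z_1$ component of $a_i$ is bounded away from zero, so the $L^2$ norm of $v\mapsto b(v)\,a_i\cdot Sv$ is too. For small $\tau_0$ we get $\|\phi_i\|^2\asymp t^{2\beta+d}=1/m$. Lemma~\ref{lem:lower} gives $\fR_m(\h)\gtrsim t^{-d}/m=m^{-2\beta/(2\beta+d)}$.
\end{proof}

\section{Proofs of Section~\ref{sec:holder}}\label{app:holder}

\subsection{Proof of Theorem~\ref{thm:lower}}

The next lemma builds residuals that vary with $\h$ while remaining independent of it. It does not use the restriction $r<d/2$.

\begin{lemma}\label{lem:fold}
Let $\h\in\cH^\beta$ with $\h(\X)\sim\cU_r$, and let $Q^\circ\in\cI(\h)$. Suppose that on some open interval the distribution function of $Q^\circ(\X)$ is in $\cH^\beta$ and has a continuous positive derivative. Then $\cI(\h)$ contains testing families of size $N$ with $N/m\asymp m^{-2\beta/(2\beta+r+1)}$.
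\end{lemma}

\begin{proof}
Choose a strictly increasing $\vartheta\in\cH^\beta$ that agrees, near a point of the interval, with the distribution function minus its value at that point. Then $W=\vartheta(Q^\circ)$ lies in $\cI(\h)$, and $W(\X)$ has density $1$ on some interval $(-c,c)$.

Let $\zeta(u,s)$ be smooth, even in $s$, and compactly supported in $(0,1)^r\times(-c,c)$, with $|\partial_s\zeta|\le1/2$. Define $q_\zeta$ by
\begin{equation}\label{fold}
q_\zeta\big(u,\,s+\zeta(u,s)\big)=s^2.
\end{equation}
For $s\ge0$, the set $\{q_\zeta(u,\cdot)\le s^2\}$ is the interval $[-s+\zeta(u,s),\,s+\zeta(u,s)]$. If $s<c$, this is a subinterval of $(-c,c)$ of length $2s$. If $s\ge c$, it is $[-s,s]$. Thus the law of $q_\zeta(u,W(\X))$ does not depend on $u$, and $q_\zeta(\h,W)\in\cI(\h)$.

Put $t=m^{-1/(2\beta+r+1)}$. Take $N\asymp t^{-r-1}$ disjoint cubes of side $2t$ in $(0,1)^r\times(c/2,c)$, with centers $p_i$. For a small constant $c_0$, let
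\[
\zeta_\omega(u,s)=c_0t^\beta\sum_i\omega_i\,b\big(((u,|s|)-p_i)/t\big).
\]
The maps $(u,s)\mapsto(u,s+\zeta_\omega)$ are uniformly bi-Lipschitz and locally bounded in $\cH^\beta$. They preserve each cube and its mirror image. Hence the functions $q_{\zeta_\omega}(\h,W)=W^2+\sum_i\omega_i\phi_i$ have bounded norms, and the $\phi_i$ have disjoint supports. On these cubes $|s^2-(s+\zeta_\omega)^2|\asymp|\zeta_\omega|$, and $(\h,W)(\X)$ has density $1$. So $\|\phi_i\|^2\asymp t^{2\beta+r+1}=1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q^\circ\in\cI(\h)$ be nonconstant, and let $s_0$ be any interior point of its range. Join an interior point of $\cX$ where $Q^\circ<s_0$ to one where $Q^\circ>s_0$ by a thin cylinder of parallel segments. If $I$ is an interval close to $s_0$, each segment spends length at least $|I|/\operatorname{Lip}(Q^\circ)$ in $\{Q^\circ\in I\}$. Therefore
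\begin{equation}\label{masslower}
\mathbb P(Q^\circ(\X)\in I)\ge c|I|\quad\text{for all intervals $I$ in a neighborhood of $s_0$.}
\end{equation}
Put $t=m^{-1/(2\beta+1)}$, and take $N\asymp1/t$ points $s_i$ in this neighborhood with spacing $2t$. The functions $\phi_i=t^\beta b((Q^\circ-s_i)/t)$ generate a testing family in $\cI(\h)$. Indeed, $\|\phi_i\|^2\gtrsim t^{2\beta+1}$ by \eqref{masslower}, and $\sum_i\|\phi_i\|^2\le t^{2\beta}$. This proves the first bound.

Now let $\alpha\ge\beta\ge D$. We verify the hypothesis of Lemma~\ref{lem:fold}. Independence lets us compute the law of $Q^\circ$ near a single level set of $\h$, so Sard's theorem is needed only in dimension $D$.

Extend $\h$ and $Q^\circ$ to $\cH^\beta(\mR^d)$, and fix $u_0\in(0,1)^r$. In a neighborhood of $\cX$, the set $M=\{\h=u_0\}$ is a $D$-dimensional manifold of class $\cH^\beta$. For each face of $\cX$, including the vertices and $\cX$ itself, let $P$ be the orthogonal projection onto its affine hull. By Theorem~\ref{thm:bates}, the critical values of $(Q^\circ\circ P)|_M$ form a null set. Choose $s_0$ in the interior of $Q^\circ(\cX)$ and outside these finitely many null sets.

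Let $K=\{x\in\cX:\h(x)=u_0,\ Q^\circ(x)=s_0\}$. Each $x\in K$ lies in the relative interior of a face, and for that face $\nabla(Q^\circ\circ P)(x)\ne0$. So there is an index $i$ with $0<x_i<1$ and $\partial_iQ^\circ(x)\ne0$. Cover $K$ by finitely many open boxes, on each of which these two conditions hold for one fixed $i$. Take smooth functions $\chi_l$, compactly supported in the boxes, whose sum is $1$ near $K$.

Let $\psi$ be a smooth probability density supported close to $u_0$. By independence and (A4), the law of $Q^\circ(\X)$ is the image under $Q^\circ$ of the measure $\psi(\h(x))\mathbf 1_\cX(x)\,dx$. By compactness, $\sum_l\chi_l=1$ at all points of $\cX$ where $\psi(\h)\ne0$ and $Q^\circ$ is close to $s_0$. In the $l$th box, use $(s,x_{-i})=(Q^\circ(x),x_{-i})$ as coordinates. Near $s_0$, the density of $Q^\circ(\X)$ is then a finite sum of functions
\[
s\longmapsto\int_{[0,1]^{d-1}}\frac{\chi_l\,\psi(\h)}{|\partial_iQ^\circ|}\big(x(s,x_{-i})\big)\,dx_{-i}.
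\]
Each is in $\cH^{\beta-1}$, and their sum is positive by \eqref{masslower}. Lemmas~\ref{lem:fold} and~\ref{lem:lower} give the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Write $x=(y,z)\in[0,1]^r\times[0,1]^D$. We first choose functions $g_i(z)$ supported in disjoint balls. We then perturb the projection $x\mapsto y$ so that, on each level set of $\h$, every independent residual is a function of the $g_i$. The number and sizes of the balls determine the rate.

\subsubsection{Functions on a level set}

A \emph{profile} is a function $g\in\cH^\beta(\mR^D)$ with values in $[0,1]$ and the following properties.
\begin{itemize}
\item It has compact support in the open unit ball, and it is $C^\infty$ near almost every point. Let $R$ be the open set of points near which it is $C^\infty$ with nonzero gradient.
\item It maps some closed segment $L$ in the open unit ball homeomorphically onto $[0,1]$, and the relative interior of $L$ lies in $R$.
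\end{itemize}
The function $b$ is a profile, with $R$ an annulus and $L$ a radial segment along the first axis. The next profile adapts the construction of \citet{whitney}.

\begin{lemma}\label{lem:whitney}
If $\beta<D$, there is a profile $g$ such that $\{g=s\}$ has positive measure for a dense set of $s\in[0,1]$.
\end{lemma}

\begin{proof}
For small $\lambda$, the open ball of radius $1/4$ contains $M\ge c\lambda^{-D}$ disjoint closed balls of radius $\lambda$, with centers $p_0,\dots,p_{M-1}$. Fix $\lambda$ so that $M\lambda^\beta>1$. Comparing volumes gives $M\lambda^D<1$. For a word $w\in\{0,\dots,M-1\}^j$, put $p_w=\sum_{l\le j}\lambda^{l-1}p_{w_l}$, and define
\[
g^\circ(z)=\sum_{j\ge1}\ \sum_{w\in\{0,\dots,M-1\}^j}w_jM^{-j}\,b\big((z-p_w)/\lambda^j\big).
\]
The $j$th sum has $\cH^\beta$ norm $O((M\lambda^\beta)^{-j})$. Hence $g^\circ\in\cH^\beta$, and $0\le g^\circ\le1$.

Outside the closed balls with centers $p_w$, $w\in\{0,\dots,M-1\}^j$, and radius $\lambda^j$, the series is a finite sum. These balls have total volume $O((M\lambda^D)^j)$, so $g^\circ$ is smooth near almost every point. Now take the open ball with center $p_w$ and radius $\lambda^j/4$, and remove the closed balls of the next generation. On the nonempty open set that remains, $g^\circ=\sum_{l\le j}w_lM^{-l}$. These values are dense in $[0,1]$.

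Finally, add $b(4(z-z_*))$ for some $|z_*|=1/2$. Its support is disjoint from that of $g^\circ$, and it supplies the segment $L$.
\end{proof}

Fix a profile $g$. Take disjoint open balls $O_i\subset[1/4,3/4]^D$, with centers $o_i$ and radii $\varrho_i$, that accumulate at no more than one point. Put $g_i(z)=g((z-o_i)/\varrho_i)$ and $\g=(g_i)_i$. Let $R_i$ and $L_i$ be the corresponding copies of $R$ and $L$. Define $\pi_i:O_i\to L_i$ by $g_i\circ\pi_i=g_i$, and let
\[
\cN=\Big\{a\in C_c^\infty((0,1)^D):\ \int a(z)\varphi(\g(z))\,dz=0\text{ for all bounded Borel }\varphi\Big\}.
\]

\begin{lemma}\label{lem:level}
Let $f$ be continuous on $[0,1]^D$, with $\int fa=0$ for all $a\in\cN$. Then $f$ is constant outside $\bigcup_i\operatorname{supp}g_i$, and $f=f\circ\pi_i$ on each $O_i$.
\end{lemma}

\begin{proof}
If $\g$ is constant on an open set, then $\cN$ contains all test functions of integral zero supported there. So $f$ is constant on that set. Together with continuity, this proves the first claim.

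Let $z,z'\in R_i$ with $g_i(z)=g_i(z')=s$. Near $z$, take smooth coordinates $(g_i,w)$ with $w(z)=0$, and put
\[
a=\psi(g_i)\,\chi(w)\,|\det\nabla(g_i,w)|.
\]
Here $\psi$ and $\chi$ are smooth probability densities concentrated near $s$ and $0$. Define $a'$ near $z'$ in the same way. Both $a$ and $a'$ are probability densities, and both give $g_i$ the density $\psi$. Thus $a-a'\in\cN$. Letting $\psi$ and $\chi$ concentrate gives $f(z)=f(z')$.

On $R_i$ we have $0<g_i<1$, so $\pi_i(R_i)\subset R_i$. Hence the continuous function $f-f\circ\pi_i$ vanishes on $\overline{R_i}$. On $O_i\setminus\overline{R_i}$ the gradient of $g_i$ vanishes almost everywhere, so $g_i$ is locally constant. By the first paragraph, $f-f\circ\pi_i$ is locally constant there as well. Each of its nonzero level sets is therefore open and closed in $O_i$, and misses $R_i$. Since $O_i$ is connected, these level sets are empty.
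\end{proof}

\subsubsection{A representation that imposes the equations}

Fix $\alpha_0>1$ and a countable subset of $\cN$ that is dense in the uniform norm. List its elements in a sequence $(a_j)$ in which each occurs infinitely often. Insert zeros so that $\|a_j\|_{\cH^{\alpha_0}}\le j$. For small $\epsilon>0$, put $c_j=\epsilon j^{-3}2^{-j(\alpha_0-1)}$ and
\begin{equation}\label{gamma}
\Gamma(u,z)=\Big(u_1+\sum_{j\ge1}c_ja_j(z)\frac{\sin(2\pi2^ju_1)}{2\pi2^j},\ u_2,\dots,u_r,\ z\Big).
\end{equation}
Then $\|\Gamma-\mathrm{id}\|_{\cH^{\alpha_0}}\le C\epsilon$. The map $\Gamma$ fixes the faces $u_1\in\{0,1\}$ and is increasing in $u_1$. So it is a diffeomorphism of $\cX$, and also $\|\Gamma^{-1}-\mathrm{id}\|_{\cH^{\alpha_0}}\le C\epsilon$. For uniform $\X$, the vector $(U,Z)=\Gamma^{-1}(\X)$ has density
\[
J(u,z)=1+\sum_{j\ge1}c_ja_j(z)\cos(2\pi2^ju_1)\in[1/2,2].
\]
Since $a_j\in\cN$, we have $\int\varphi(\g(z))J(u,z)\,dz=\int\varphi(\g(z))\,dz$ for all $u$ and $\varphi$. Therefore
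\begin{equation}\label{indep}
U\sim\cU_r\qquad\text{and}\qquad\g(Z)\Perp U.
\end{equation}

\begin{lemma}\label{lem:encode}
Let $\tilde Q\in\cH^\gamma(\cX)$ with $\gamma>\alpha_0-1$, and suppose that $\tilde Q(U,Z)\Perp U$. Then there is a function $q_0$ such that, for every $u$,
\begin{equation}\label{structure}
\tilde Q(u,z)=q_0(u)\quad\Big(z\notin\bigcup_i\operatorname{supp}g_i\Big),\qquad
\tilde Q(u,z)=\tilde Q(u,\pi_i(z))\quad(z\in O_i).
\end{equation}
\end{lemma}

\begin{proof}
Subtract the mean of $\tilde Q(U,Z)$. By independence and continuity, $\int\tilde QJ\,dz=0$ for every $u$. Fix $u_2,\dots,u_r$ and $\psi\in C_c^\infty(0,1)$. With $a_0=1$, put $f_j(u_1)=\psi(u_1)\int\tilde Qa_j\,dz$. Then $|\hat f_j(\lambda)|\le C(j+1)|\lambda|^{-\gamma}$, and
\[
f_0(u_1)+\sum_{j\ge1}c_jf_j(u_1)\cos(2\pi2^ju_1)=0.
\]
Taking the Fourier transform at $2^l$ gives
\[
\hat f_0(2^l)+\frac12\sum_{j\ge1}c_j\big\{\hat f_j(2^l-2^j)+\hat f_j(2^l+2^j)\big\}=0.
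\]
Apart from the term $\hat f_l(0)$, all arguments have modulus at least $2^{l-1}$. Since $\sum_jjc_j<\infty$,
\[
|\hat f_l(0)|\le Cc_l^{-1}2^{-l\gamma}\le C'l^32^{-l(\gamma-\alpha_0+1)}\longrightarrow0.
\]
For each $a$ in the dense subset, let $l\to\infty$ along the indices with $a_l=a$. This gives $\iint\psi\tilde Qa\,dz\,du_1=0$. Since $\psi$ is arbitrary, $\tilde Q(u,\cdot)$ is orthogonal to $\cN$ for every $u$. Apply Lemma~\ref{lem:level}.
\end{proof}

\subsubsection{Three constructions}

In each construction we may increase $\alpha$ within its stated range, since this strengthens the conclusion.

\textbf{(a) Any $\alpha<\beta+1$.} Assume $\alpha\ge\beta$. Take $g=b$ and $\alpha_0=\alpha$, and let $\h$ consist of the first $r$ coordinates of $\Gamma^{-1}$. By \eqref{indep}, $\h$ is regular of order $\alpha$. The correspondence $Q\mapsto\tilde Q=Q\circ\Gamma$ preserves the $\cH^\beta$ and $L^2$ norms up to constants. Since $\beta>\alpha-1$, every $Q\in\cI(\h)$ satisfies \eqref{structure}.

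\textbf{(b) $\alpha<\beta+1$ and $\beta<D$.} Proceed as in (a), with the profile of Lemma~\ref{lem:whitney} and at least one ball. We claim that for $Q\in\cI(\h)$, the function $\tilde Q$ does not depend on $u$.

By independence and continuity, the law of $\tilde Q(u,\cdot)$ under $J(u,z)\,dz$ is the same for every $u$. Take $z\in L_i$ such that the level set of $g_i$ through $z$ has positive measure in $O_i$. By \eqref{structure}, $\tilde Q(u,z)$ is an atom of this common law. A continuous function of $u\in[0,1]^r$ with countably many values is constant. Such points $z$ are dense in $L_i$, so \eqref{structure} proves the claim.

\textbf{(c) $\alpha<\beta$.} Assume $\alpha>\beta-1$. Take $g=b$, at least one ball, and $\alpha_0=\beta$. We remove the dependence on $u$ by a further change of variables that preserves volume.

Let $w\in\cH^\alpha(\mR)$ belong to $\cH^\beta$ on no interval. One such function is the Weierstrass series $\sum_j2^{-j\alpha'}\cos(2\pi2^js)$ with $\alpha<\alpha'<\beta$. Indeed, its product with a nonzero nonnegative test function has Fourier transform of exact order $2^{-j\alpha'}$ at $2^j$.

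In the annulus $R_i$, let $\theta$ be the polar angle of the first two coordinates of $z-o_i$. Thus $\theta=0$ on $L_i$. Take disjoint open intervals $I_1,\dots,I_r\subset(0,\pi)$, and put
\[
W_{il}=(0,1)^r\times\{z\in R_i:\theta\text{ is defined and lies in }I_l\}.
\]
For each pair $(i,l)$, choose a smooth $H\ge0$ on $\mR^d$ that is positive exactly on $W_{il}$. The vector field
\[
\xi=(\partial_\theta H)\,\partial_{y_l}-(\partial_{y_l}H)\,\partial_\theta
\]
is smooth and divergence free, and it vanishes outside $W_{il}$. Its flow $\Phi_\tau$ preserves $H$ and $|z-o_i|$. Define
\[
\Theta(x)=\Phi_{\epsilon_{il}w(H(x))}(x)\qquad(x\in W_{il}),
\]
and let $\Theta$ be the identity elsewhere. On $W_{il}$, this is the time-one flow of the divergence-free field $\epsilon_{il}w(H)\xi$. So $\Theta$ preserves volume and $\g$. If the $\epsilon_{il}>0$ are small and decrease fast enough, then $\Theta$ and $\Theta^{-1}$ are as close to the identity in $\cH^\alpha$ as we wish.

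Let $\h$ consist of the first $r$ coordinates of $\Gamma^{-1}\circ\Theta$. It is regular of order $\alpha$ and independent of $\g$. For $Q\in\cI(\h)$, put $Q'=Q\circ\Theta^{-1}$ and $\tilde Q=Q'\circ\Gamma$. Then $\tilde Q\in\cH^\alpha$ and $\alpha>\alpha_0-1$, so \eqref{structure} holds. Since $\Theta$ is the identity on $[0,1]^r\times L_i$, the restriction of $\tilde Q$ to that set is in $\cH^\beta$. The map $\pi_i$ is smooth on $R_i$. Hence $\tilde Q$ and $Q'$ are locally in $\cH^\beta$ on $[0,1]^r\times R_i$.

We claim that $\xi Q'=0$ on $W_{il}$. Suppose instead that $(\xi Q')(\Theta(x))\ne0$. Near $x$, the continuous function $\tau=\epsilon_{il}w(H)$ solves $Q'(\Phi_\tau(\cdot))=Q(\cdot)$. By the implicit function theorem, it is in $\cH^\beta$ near $x$. Also $\xi(x)\ne0$, because $x$ and $\Theta(x)$ lie on one orbit. So $\nabla H(x)\ne0$, and $w$ is in $\cH^\beta$ on an interval. This is a contradiction.

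The claim says that the Jacobian determinant of $(Q',H)$ in the variables $(y_l,\theta)$ vanishes. First take $l=1$. The map $\Gamma$ changes only the first coordinate, so the determinant of $(\tilde Q,H\circ\Gamma)$ in $(u_1,\theta)$ vanishes too. Since $\partial_\theta\tilde Q=0$, we get
\[
\partial_{u_1}\tilde Q\cdot\partial_\theta(H\circ\Gamma)=0.
\]
Consider a circle in $(0,1)^r\times R_i$ along which only $\theta$ varies. The first factor is constant on it. The second is not identically zero, since $H\circ\Gamma$ is positive exactly for $\theta\in I_1$. Thus $\partial_{u_1}\tilde Q=0$, and $Q'=\tilde Q$ on $[0,1]^r\times R_i$. For $l\ge2$, the same argument without $\Gamma$ gives $\partial_{u_l}\tilde Q=0$. By continuity and \eqref{structure}, $\tilde Q$ is a function of $\g(z)$ alone. Since $\Gamma$ and $\Theta$ preserve $\g$, it follows that $Q=\tilde Q$.

\subsubsection{Computation of the rates}

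Put $k=r$ in construction (a), and $k=0$ in constructions (b) and (c). In each case, a residual of norm at most $B$ corresponds to a function $\tilde Q$ of bounded $\cH^\beta$ norm that satisfies \eqref{structure} and depends on only $k$ coordinates of $u$.

\begin{lemma}\label{lem:rates}
In each construction and for every $d^*\in[k+1,k+D)$, the balls can be chosen so that $\h$ has effective dimension $d^*$.
\end{lemma}

\begin{proof}
Define the \emph{cost} of a linear approximation as its squared $L^2$ error plus its dimension divided by $m$. By Lemma~\ref{lem:upper}, it suffices for an upper bound to control the cost. Write $\tilde Q=q_0+\sum_if_i$, where $f_i=(\tilde Q-q_0)\mathbf 1_{O_i}(z)$. The function $q_0$ costs $O(m^{-2\beta/(2\beta+k)})$. The costs of the $f_i$ add, since their supports are disjoint. Set
\[
t=m^{-\frac1{2\beta+k+D}},\qquad\sigma_0=D-\frac{2\beta(D-1)}{2\beta+k+1}\in(1,D).
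\]

Consider a ball $O_i$ of radius $\varrho$. The function $f_i(u,\cdot)$ vanishes on an open subset of $O_i$, so $|f_i|\lesssim\varrho^\beta$ by Taylor's theorem. If $\varrho<t$, approximate $f_i$ by zero, at cost $O(\varrho^{2\beta+D})$.

If $\varrho\ge t$, put $\ell=(m\varrho^{D-1})^{-1/(2\beta+k+1)}$, so that $\ell\le\varrho$. Approximate $f_i$ on $[0,1]^k\times L_i$ by piecewise polynomials of mesh $\ell$, and compose with $\pi_i$. By \eqref{structure}, the uniform error on $[0,1]^k\times O_i$ is $O(\ell^\beta)$. The cost is at most a constant times
\begin{equation}\label{cost}
\varrho^D\ell^{2\beta}+\frac{\varrho\,\ell^{-k-1}}m\asymp m^{-\frac{2\beta}{2\beta+k+1}}\varrho^{\sigma_0}=t^{2\beta+D}(\varrho/t)^{\sigma_0}.
\end{equation}

\emph{One ball.} By \eqref{cost}, $\fR_m(\h)\lesssim m^{-2\beta/(2\beta+k+1)}$. The function $g_1$ lies in $\cI(\h)$. The matching lower bound follows from Theorem~\ref{thm:lower} if $k=0$. If $k=r$, it follows from Lemmas~\ref{lem:fold} and~\ref{lem:lower}, since the radial function $g_1(Z)$ has a smooth positive density on $(0,1)$. This gives $d^*=k+1$.

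\emph{Infinitely many balls.} Fix $\sigma\in(\sigma_0,D)$. For each $j\ge j_0$, pack $\lceil2^{j\sigma/D}\rceil^D$ balls of radius $2^{-j}$ in a cube of side $O(2^{-j(1-\sigma/D)})$. These side lengths are summable. For large $j_0$, the cubes therefore fit in a row in $[1/4,3/4]^D$ and accumulate at one point. Summing over dyadic radii gives
\[
\fR_m(\h)\lesssim m^{-\frac{2\beta}{2\beta+k}}+\sum_{\varrho\ge t}\varrho^{-\sigma}t^{2\beta+D}(\varrho/t)^{\sigma_0}+\sum_{\varrho<t}\varrho^{2\beta+D-\sigma}\lesssim t^{2\beta+D-\sigma}.
\]

For the lower bound, use the balls of the dyadic radius $\varrho\in(t/2,t]$. Their number is of order $t^{-\sigma}$. If $k=0$, the functions $\phi_i=\varrho^\beta g_i$ generate a testing family in $\cI(\h)$, since $\|\phi_i\|^2\asymp t^{2\beta+D}=1/m$.

If $k=r$, choose a smooth increasing $\vartheta$ such that $\vartheta(b)$ has constant density on some $(-c,c)$ under the uniform law on the unit ball, with $\vartheta(0)<-c$. Fix one nonzero $\zeta$ as in \eqref{fold}, and put
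\[
P_0(u,z)=\vartheta(b(z))^2-\vartheta(0)^2,\qquad P_1(u,z)=q_\zeta\big(u,\vartheta(b(z))\big)-\vartheta(0)^2.
\]
These smooth functions are distinct. They vanish for $|z|\ge1/2$ and agree for $u$ near the boundary of $[0,1]^r$. All the functions $P_0(u,\cdot)$ and $P_1(u,\cdot)$ have the same distribution on the unit ball.

Tile $[0,1]^r$ by cubes of side $\varrho$. On each product of a tile and a chosen ball, place a rescaled copy of either $\varrho^\beta P_0$ or $\varrho^\beta P_1$. Put zero elsewhere. The resulting functions $\tilde Q_\omega$ are bounded in $\cH^\beta$. Each $\tilde Q_\omega(u,\cdot)$ is a function of $\g$ whose distribution does not depend on $u$. So $\tilde Q_\omega(U,Z)\Perp U$ by \eqref{indep}. Changing one choice changes the function by $\asymp t^{2\beta+r+D}=1/m$ in squared norm. Thus the functions $\tilde Q_\omega\circ\Gamma^{-1}$ form a testing family.

In both cases $N\asymp t^{-k-\sigma}$, so $\fR_m(\h)\gtrsim N/m\asymp t^{2\beta+D-\sigma}$. We have shown that
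\[
\fR_m(\h)\asymp m^{-\frac{2\beta+D-\sigma}{2\beta+k+D}}.
\]
As $\sigma$ runs from $\sigma_0$ to $D$, the fraction in the exponent runs from $2\beta/(2\beta+k+1)$ to $2\beta/(2\beta+k+D)$. This gives every $d^*\in(k+1,k+D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
By Lemma~\ref{lem:upper}, an effective dimension is at most $d$, and it is positive only if $\cI(\h)$ contains a nonconstant function. Theorems~\ref{thm:dichotomy} and~\ref{thm:lower} then exclude all positive values outside the table. The projection attains $d$ by Theorem~\ref{thm:dichotomy}.

Let $\alpha<\beta+1$. By Lemma~\ref{lem:rates}, construction (a) attains $[r+1,d)$. In the last two rows of the table, constructions (b) and (c) attain $[1,D)$, which contains $[1,r+1)$. Finally, take construction (a) with no balls. Every residual is then a function of $U$ that is independent of $U$, so it is constant and $d^*=0$. All these representations approach the projection in $\cH^\alpha$ as $\epsilon$ and the $\epsilon_{il}$ tend to zero.
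\end{proof}

\section{Proofs of Section~\ref{sec:learned}}\label{app:learned}

\begin{proof}[Proof of Theorem~\ref{thm:learned}(i)]
Each relaxed class contains the exact class, which gives the inequality. Take any $f_n=\F_n\h_n'+Q_n$ in the $n$th relaxed class. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\F_n\to\F$ and $Q_n\to Q$ uniformly. Also $\h'_n\to\h$ in $L^2$. By \eqref{dcov2}, $\cV[\h(\X),Q(\X)]=0$. So the largest $L^2$ distance from a member of the $n$th relaxed class to the exact class tends to zero.

Take a nearly minimax estimator for the exact class, and truncate it at a common bound for all the regression functions. For fixed $m$, its risk is uniformly continuous in the regression function by \eqref{hellinger}. This proves the convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}(ii)]
Assume $\alpha\ge\beta$. Put $k=d^*-r$, and write $z=(z',z'')$ with $z'\in[0,1]^k$. We use a quantitative form of \eqref{gamma}.

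\emph{Step 1: the representation.} Fix a small $\eta>0$, put $M_j=\lceil2^{\eta j}\rceil$, and take $j_0$ such that $4M_j^D\le2^j$ for $j\ge j_0$. Let $\Lambda_j$ be the set of $\nu=(\nu',\nu'')\in\{0,\dots,M_j-1\}^D$ with $\nu''\ne0$. Write $e_\nu(z)=\prod_l\cos(\pi\nu_lz_l)$. For $\nu\in\Lambda_j$, choose integers $\lambda_{j\nu}\in[2^j,3\cdot2^{j-1}]$ that are at least $2^j/(4M_j^D)$ apart. With $c_j=\epsilon2^{-j(\alpha-1)}M_j^{-D-1}$, put
\[
J(u,z)=1+\sum_{j\ge j_0}c_j\sum_{\nu\in\Lambda_j}e_\nu(z)\cos(2\pi\lambda_{j\nu}u_1).
\]
Let $\Gamma$ replace $u_1$ by the integral of $J$ over $[0,u_1]$ and fix the other coordinates. Then $\|\Gamma-\mathrm{id}\|_{\cH^\alpha}\le C\epsilon\sum_jM_j^{-1}$. For small $\epsilon$, define $(U,Z)=\Gamma^{-1}(\X)$ and $\h$ as in construction (a).

Since $\int J\,dz''=1$, the vector $(U,Z')$ is uniform. So $\h$ is regular of order $\alpha$. Apply Lemma~\ref{lem:fold} to the $(d^*-1)$-dimensional map $(\h,z_2,\dots,z_k)$ and the residual $z_1$. The resulting families lie in $\cI(\h)$. Hence $\fR_m(\h)\gtrsim m^{-2\beta/(2\beta+d^*)}$.

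\emph{Step 2: distance to the lower-dimensional model.} Let $Q$ be any function with $\|Q\|_{\cH^\beta}\le B$. Put $\tilde Q=Q\circ\Gamma$ and $\cV=\cV[\h(\X),Q(\X)]$, and let $\Pi$ denote integration over $z''$. We claim that for some $\kappa\in(0,1)$,
\begin{equation}\label{stability}
\int(\tilde Q-\Pi\tilde Q)^2\,du\,dz\le C\,\cV^\kappa.
\end{equation}
We may center $Q$. Fourier inversion, the Cauchy--Schwarz inequality and \eqref{dcov1} give
\begin{equation}\label{covbound}
|\mE[\varphi(U)Q(\X)]|\le C\|\varphi\|_{H^{(r+1)/2}}\,\cV^{1/2}
\end{equation}
for smooth compactly supported $\varphi$. Here we have written $Q$ as a fixed test function of $Q$, one that equals the identity on its range.

Fix $j\ge j_0$ and write $M=M_j$. Let $\chi\in C_c^\infty((0,1)^r)$ equal $1$ except within $1/M$ of the boundary, with derivatives of order $s$ bounded by $C_sM^s$. For $\mu\in\{0,\dots,M-1\}^r$ and $\nu\in\Lambda_j$, take
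\[
\varphi(u)=\chi(u)\,e_\mu(u)\exp(-2\pi\mathrm i\lambda_{j\nu}u_1).
\]
The function $\chi e_\mu\tilde Q$ has $\cH^\beta$ norm $O(M^\beta)$. Every other frequency of $J$ in $u_1$ is at least $2^j/(4M^D)$ away from $\lambda_{j\nu}$, and the coefficients of $J$ are summable. As in Lemma~\ref{lem:encode},
\[
\mE[\varphi(U)Q(\X)]=\frac{c_j}2\int\chi\tilde Q\,e_\mu(u)e_\nu(z)\,du\,dz+O\big(M^{\beta(D+1)}2^{-j\beta}\big).
\]
Together with \eqref{covbound}, this gives
\[
\Big|\int\chi\tilde Q\,e_\mu e_\nu\Big|\le CM^{(\beta+1)(D+1)}2^{-j(\beta+1-\alpha)}+Cc_j^{-1}2^{j(r+1)}\cV^{1/2}.
\]

There are at most $M^d$ such coefficients. Up to bounded normalizing factors, they are the cosine coefficients of $(1-\Pi)(\chi\tilde Q)$ with all frequencies below $M$. Since $\int|\nabla(\chi\tilde Q)|^2\le CM$, the other coefficients contribute at most $C/M$ to the squared norm. Also $\int((1-\chi)\tilde Q)^2\le C/M$. Choose $\eta$ so small that
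\[
\eta\{d+1+2(\beta+1)(D+1)\}\le2(\beta+1-\alpha).
\]
Parseval's identity then gives, for some $C_1>0$ and all $j\ge j_0$,
\[
\int(\tilde Q-\Pi\tilde Q)^2\le C2^{-\eta j}+C2^{C_1j}\cV.
\]
Optimizing over $j$ proves \eqref{stability} with $\kappa=\eta/(\eta+C_1)$.

\emph{Step 3: the risk.} Let $f=\F\h'+Q$ belong to the relaxed class. Then $\|\h'-\h\|\le2\delta$, so $\cV[\h(\X),Q(\X)]\le C\delta$ by \eqref{dcov2}. By \eqref{stability},
\[
\|f-\F\h-(\Pi\tilde Q)\circ\Gamma^{-1}\|^2\le C\delta^\kappa.
\]
The function $\Pi\tilde Q$ has bounded $\cH^\beta$ norm and depends on only $d^*$ variables. Apply Lemma~\ref{lem:upper} to piecewise polynomials in $(u,z')$ of mesh $m^{-1/(2\beta+d^*)}$, composed with $\Gamma^{-1}$. This gives the stated bound. Taking $\hat\h=\h$ and $\delta=0$ and using Step~1, we see that $\h$ has effective dimension $d^*$.
\end{proof}

\section{Theorems cited in the proofs}\label{app:cited}

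\begin{theorem}[Assouad's lemma; Theorem 2.12 in \citealp{tsybakov}]\label{thm:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^N$, be probability measures. Suppose that $\int(\sqrt{dP_\omega}-\sqrt{dP_{\omega'}})^2\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator $\hat\omega$ with values in $\{0,1\}^N$ satisfies
\[
\max_\omega\mE_\omega\sum_{i=1}^N|\hat\omega_i-\omega_i|\ge\frac N2\Big(1-\frac{\sqrt3}2\Big).
\]
\end{theorem}

\begin{theorem}[Sard's theorem in the form of \citealp{bates}]\label{thm:bates}
Let $D\ge2$. If a real function on an open subset of $\mR^D$ has locally Lipschitz derivatives of order $D-1$, then its critical values form a Lebesgue null set.
\end{theorem}

\end{document}
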